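# The Cost of Spanning Matrices via Local Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eisenhofer, Rawson and Kovács search for connection proofs with a SAT solver that proposes matrices of $d$ clauses and receives a new constraint whenever a path is open. We bound the number of these refinements, independently of the solver. Three Horn clauses with at most $k$ literals each can force $\Theta(k^d)$ refinements, and the associated Bernays-Schönfinkel decision procedure can need doubly exponentially many. We then determine how much is saved, on function-free input, if the path may depend on how each clause is instantiated. Refining by Herbrand interpretations gives a worst-case exponential base of exactly $2$. For clauses with at most two literals, the best base over all rules that inspect one clause at a time is exactly $\pi/2$. Our lower bounds allow the symmetry and subsumption constraints of the original encoding, but not clause splitting.

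## 1 Introduction

A requirement can be given to a SAT solver in two ways: *eagerly*, before search begins, or *lazily*, in response to assignments that violate it. The matrix encoding of Eisenhofer, Rawson and Kovács [6] treats the central requirement of the connection method [4] in the second way. The solver proposes a matrix of $d$ clause copies in which every literal is connected. If some path through the matrix is open, a *refinement* demands that this path be closed, and search resumes.

The approach depends on needing few refinements, and the authors report that fully connected matrices seldom have open paths in practice [7]. However, a refinement records only the positions of some literals. It forgets the instances that made the path open. It is natural to hope that refinements which take instances into account would be far more effective.

*We ask how many refinements are needed, and how far generalising them can help.* Open paths may have to be enumerated almost exhaustively, which makes the Bernays-Schönfinkel procedure of [6] doubly exponential on three Horn clauses (Section 3). We therefore introduce *choice rules*, which pick a literal in each copy as an arbitrary function of its instance. Herbrand interpretations are a special case. Both improve the exponent (Section 4), and we prove matching lower bounds (Section 5). For function-free input, the worst cases are as follows.

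| Refinement | Input | Number of refinements |
|---|---|---|
| open paths | boundedly many clauses, at most $k$ literals each | $k^d$ |
| interpretations | clauses of any length | $2^d$ |
| choice rules | at most two literals per clause | $(\pi/2)^d$ |

The upper bounds omit polynomial factors. The last two lower bounds lose an arbitrarily small constant in the base, and hold for inputs of size polynomial in $d$ that have proofs of size $O(d)$. On these inputs, even rules that inspect everything within $r=o(d)$ connections of a copy need $2^{\Omega(d/(r+1))}$ refinements. No complexity-theoretic assumption is used, and all reasoning inside the solver is free.

## 2 Preliminaries

All inputs are finite sets of function-free clauses without equality. We write $|F|$ for the number of symbols in $F$, $\bar L$ for the dual of a literal $L$, and $C^i$ for the $i$th copy of a clause $C$.

### 2.1 Matrices and Their Encodings

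A *matrix* is a set of copies under a global substitution $\sigma$. A *path* picks one literal from each copy, and is *open* if it contains no connected pair. A matrix without open paths is a *proof*.

The encoding $\mathcal E_M$ [6, Section 4] has a selector variable for each copy and a variable $\langle L\sim K\rangle$ for each possible connection. At depth $d$, exactly $d$ copies must be selected, among them the first copy of a start clause. Each literal of a selected copy must be connected to a literal of another selected copy, and the connections must have a common unifier. If a proposal with selected copies $\bar S$ has an open path $U$, the solver receives the *path refinement*

$$\bar S\ \Rightarrow \bigvee_{\{L,K\}\subseteq U}\langle L\sim K\rangle. \tag{1}$$

The encoding $\mathcal E_U$ [6, Section 5] replaces $d$ by a multiplicity $\mu(C)$ for each clause, and has selectors for $C^1,\dots,C^{\mu(C)+1}$. The last copy is a placeholder. Its selector is assumed false, so it triggers no connection constraints and never occurs in $\bar S$. Refinement (1) is weakened to

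$$\bar S\ \Rightarrow \bigvee_{\{L,K\}\subseteq U}\langle L\sim K\rangle\ \vee \bigvee_{L\in U}F_L, \tag{2}$$

where $F_L$ says that $L$ is connected to a selected copy outside $\bar S$. Multiplicities grow according to unsat cores. The input is declared satisfiable when the core is empty, which requires the current constraints to be unsatisfiable *without* the assumptions.

We grant both encodings the redundancy eliminations of [6, Sections 6.1–6.4]:

- **(R1)** $C^{i+1}$ is selected only if $C^i$ is.
- **(R2)** Under $\sigma$, no selected copy is a tautology, a subset of another selected copy, or an instance of an input clause that precedes its own.
- **(R3)** The copies of a clause are in strictly increasing lexicographic order of the values of their variables, read from left to right.

The orders on clauses and constants are arbitrary. The solver may reason perfectly about these conditions over the Herbrand universe. We do not consider clause splitting, which changes the notion of proof.

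### 2.2 Candidates

A *candidate* is a matrix with a ground substitution in which all dual pairs are connected, and which satisfies (R1)–(R3) and every constraint other than refinements. A refinement *excludes* the candidates that violate it.

No unification conflict or redundancy elimination rejects a candidate, and learned clauses follow from constraints already present. Hence **a call can end in unsatisfiability only after its refinements have excluded every candidate.** This is all we use about the solver.

### 2.3 Two Analytic Facts

Throughout, $\lambda=2/\pi$ and $\varphi(x)=\sqrt2\sin(\pi x/2)$. Direct integration gives

$$\int_{1-x}^1\varphi(y)\,dy=\lambda\varphi(x),\qquad \int_0^1\varphi^2=1,\qquad \int_0^1\varphi^4=\tfrac32. \tag{3}$$

The *numerical radius* of a linear operator $X$ on a finite-dimensional complex inner product space is $\nu(X)=\max_{\|h\|=1}|\langle h,Xh\rangle|$. It satisfies $\|X\|\le2\nu(X)$ and Berger's power inequality $\nu(X^j)\le\nu(X)^j$ [14]. Thus

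$$\|X^j\|\le 2\,\nu(X)^j. \tag{4}$$

If $X$ has nonnegative entries, the maximum is attained at a real $h\ge0$.

## 3 Enumerating Open Paths

Suppose the input has $c$ clauses with at most $k$ literals each. By (R1), there are at most $(d+1)^ck^d$ path refinements at depth $d$. We show that the factor $k^d$ is necessary.

Let $k\ge2$, and let $\bar x,\bar x_0,\dots,\bar x_{k-1}$ be disjoint $n$-tuples of variables. The Horn set $H_{k,n}$ consists of the start clause $\neg R(\bar x,a,b)$, the unit $R(\bar x,z,z)$, and

$$C\ :=\ R(\bar x_0,z_0,z_{k-1})\ \vee\ \bigvee_{j=1}^{k-1}\neg R(\bar x_j,z_{j-1},z_j).$$

It has size $O(kn)$. It is satisfied by making $R$ true exactly when its last two arguments agree.

**Constructing candidates.** Name the tuples in $\{a,b\}^n$ by $1,\dots,2^n$ in the lexicographic order used by (R3). Put $A_i=R(i,a,a)$ and $B_i=R(i,a,b)$. Fix $m\ge0$ with $m+k+2\le2^n$, and number the positions of $C$ from $0$ to $k-1$. We use two kinds of instance of $C$.

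- A *link of type $0$* from $i$ to $i'$ sets every $z_j$ to $a$. It has $A_{i'}$ at position $0$ and $\neg A_i$ at position $1$.
- A *link of type $t$* from $i$ to $i'$, where $1\le t<k$, sets $z_j=a$ for $j<t$ and $z_j=b$ for $j\ge t$. It has $B_i$ at position $0$ and $\neg B_{i'}$ at position $t$.

At every remaining position $j$ we set $\bar x_j=m+3+j$. The atom there has equal last arguments, and we call it *auxiliary*.

For a word $w\in\{0,\dots,k-1\}^m$, the matrix $M_w$ has two chains of links. Both start at $m+3$ and end with $m+1,\ m+2,\ m+1$. In between, the *$A$-chain* visits the indices $i$ with $w_i=0$, and the *$B$-chain* visits those with $w_i\ne0$, in increasing order.

All links of the $A$-chain have type $0$. In the $B$-chain, the link leaving $i\le m$ has type $w_i$, the link leaving $m+3$ has type $k-1$, and the other two have type $1$. Finally, $M_w$ contains the units $A_{m+3}$ and $\neg B_{m+3}$, and a positive unit for each auxiliary atom that occurs. Copies are numbered as (R3) requires.

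There are $m+6$ links. Types $0$, $1$ and $k-1$ always occur, and together use every possible auxiliary atom. The number $u$ of units is therefore independent of $w$: it is $2$ if $k=2$, and $2k-1$ otherwise.

**Lemma 1 (Separation).** *Each $M_w$ is a candidate of size $m+6+u$. For fixed $m$, a refinement (1) at this depth, or any refinement (2), excludes at most one $M_w$.*

*Proof.* Every atom of $M_w$ occurs with both polarities in different copies. The links are distinct sets of $k$ literals, none is a tautology, and none contains the literal of a unit. No copy is an instance of another input clause. Thus $M_w$ is a candidate. Each $i\le m$ is the value of $\bar x_0$ in exactly one link, and the other six links have larger values. By (R3), this link is $C^i$. Its type is $w_i$.

Unit propagation in $M_w$ assigns every atom: the $B$-atoms become false and all others true. In each link exactly one literal is true, and its position is the type of the link.

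Suppose the refinement for $\bar S$ and $U$ excludes $M_w$. Then the copies in $\bar S$ belong to $M_w$, the path $U$ is open, and

$$\text{every selected copy containing the dual of a literal of }U\text{ belongs to }\bar S. \tag{5}$$

For (1) this holds because $\bar S$ is the whole selection. For (2) it holds because every $F_L$ is false.

We claim that $U$ contains only true literals. Otherwise, take the literal $L\in U$ that unit propagation falsifies first. The copy that propagates $\bar L$ belongs to $\bar S$ by (5). From this copy, $U$ picks either $\bar L$ or a literal falsified before $L$. Both are impossible.

Since $\bar S$ contains the start copy, $\neg B_{m+3}\in U$. Repeated use of (5) now puts the whole $B$-chain into $\bar S$. So $w$ can be read from the refinement: $w_i$ is the position that $U$ picks in $C^i$ if $C^i\in\bar S$, and is $0$ otherwise. ∎

**Theorem 1 (Path Bound).** *If $2k+5\le d\le2^n$, solving $\mathcal E_M$ for $H_{k,n}$ at depth $d$ takes at least $k^{d-2k-5}$ path refinements. For fixed $k$, the number taken is $\Theta(k^d)$.*

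*Proof.* Put $m=d-6-u$. Then $m\ge d-2k-5$ and $m+k+2\le d$. The input has no proof, so all $k^m$ candidates of Lemma 1 must be excluded, one at a time. Conversely, (R1) permits $j+1$ selections with $j$ unit copies, each having $k^{d-j}$ paths. The sum over $j$ is $O(k^d)$. ∎

Unsat cores turn $\mathcal E_U$ into a decision procedure for the Bernays-Schönfinkel class [6, Theorem 6]. They do not avoid this enumeration.

**Theorem 2 (Bernays-Schönfinkel Bound).** *For $n\ge3$, a run of $\mathcal E_U$ that declares $H_{2,n}$ satisfiable uses at least $2^{2^n-6}$ refinements, however it increases multiplicities.*

*Proof.* Consider the final call, and let $e=\mu(C)+1$.

Suppose $e<2^n$. Select the start copy $\neg B_1$ and the copies $C^i=B_i\vee\neg B_{i+1}$ for $1\le i\le e$, connecting all dual pairs. Conditions (R1)–(R3) hold, and the only unconnected literal lies in the placeholder $C^e$. If this assignment violated a refinement, then $\neg B_1\in U$. Openness and (5) would successively put $C^1,\dots,C^e$ into $\bar S$, which never contains a placeholder. So the constraints are satisfiable without assumptions, and the core is not empty.

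Hence $e\ge2^n$. For $m=2^n-6$, each $M_w$ uses $2^n$ copies of $C$ and one copy of each unit clause. All these copies have selectors. An empty core requires every $M_w$ to be excluded, and Lemma 1 applies. ∎

## 4 Generalising Open Paths

The candidates above all fail for the same reason: they are true in one interpretation. We now allow refinements that can express such reasons. Assume the solver proposes a ground $\sigma$, represented by bits, and accept a proposal as soon as its ground clauses are unsatisfiable.

The *interpretation refinement* for a Herbrand interpretation $I$ demands that some selected copy be false in $I$.

A *choice rule* picks a literal in each copy, as an arbitrary function of that copy and the values of its variables. Its *choice refinement* demands that the literals picked in the selected copies contain a dual pair.

Every ground proof satisfies all these refinements. Choice rules are the most general kind. A candidate excluded by (1) is excluded by a rule that picks $U$ regardless of $\sigma$. A candidate excluded by $I$ is excluded by a rule that picks a literal true in $I$ whenever there is one.

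### 4.1 Choosing by Priority

Give each ground atom $p$ an independent uniform *priority* $\omega(p)\in[0,1]$, and set $\omega(\neg p)=1-\omega(p)$. The *priority rule* picks the literal of highest priority.

*Example 1.* A uniformly random interpretation satisfies the chain $\neg p_0\vee p_1,\dots,\neg p_{d-1}\vee p_d$ with probability $(d+2)/2^{d+1}$. The priority rule finds an open path whenever $\omega(p_{j-1})+\omega(p_j)>1$ for all $j$. This tolerates many atoms of priority below $1/2$, and is exponentially more likely.

**Lemma 2 (Volume).** *Give the vertices of a connected loopless multigraph with $e$ edges independent uniform weights in $[0,1]$. With probability at least $\frac23\lambda^e$, the weights at the ends of every edge sum to more than $1$.*

*Proof.* If an edge lies on a cycle, detach it from one of its ends $v$ and attach it to a new vertex $v'$. Given all other weights, the conditions on $v$ and $v'$ are lower bounds $s,s'\in[0,1]$ on their weights. They hold with probability $(1-s)(1-s')$, compared with $1-\max(s,s')$ before the change. The probability has not increased, so we may assume that the graph is a tree.

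Root the tree and consider a different distribution of weights. The root has density $\varphi^2$. A child of a vertex with weight $x$ has density $\varphi(y)/(\lambda\varphi(x))$ on $1-x<y<1$. These are densities by (3). If a parent has density $\varphi^2$, its joint density with a child is $\varphi(x)\varphi(y)/\lambda$ on $x+y>1$, which is symmetric. Hence every vertex has density $\varphi^2$.

Let $f$ be the joint density of all weights. Up to a null set, it is positive exactly on the event in question. Taking expectations under $f$, the terms $\ln\varphi(y)-\ln\varphi(x)$ have mean zero. By Jensen's inequality and (3),

$$\mathbb E\ln f=\int_0^1\varphi^2\ln\varphi^2-e\ln\lambda\ \le\ \ln\tfrac32-e\ln\lambda .$$

The volume of the event is therefore $\mathbb E[1/f]\ge\exp(-\mathbb E\ln f)\ge\frac23\lambda^e$. ∎

**Lemma 3 (Priorities).** *Let $G$ be a satisfiable set of $d\ge1$ non-tautological ground clauses with at most two literals each. The priority rule picks no dual pair with probability at least $\lambda^d$.*

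*Proof.* Parts of $G$ that share no atoms behave independently, so assume $G$ is connected. Fix a model. Call a clause *critical* if it has one true and one false literal. View the critical clauses as edges of a multigraph on all atoms of $G$, with $e$ edges and $c$ components.

Weight each atom by the priority of its true literal. These weights are independent and uniform. The rule picks the true literal of a critical clause when the two weights sum to more than $1$, and the other clauses contain no false literal. By Lemma 2, it picks only true literals with probability at least $(2/3)^c\lambda^e\ge\lambda^{e+c}$. This suffices if $d\ge e+c$.

Otherwise, connectedness gives $d=e+c-1$. The non-critical clauses then have two true literals each, and join the $c$ components into a tree. Two-colour this tree and flip the model on all components of one colour. Now *every* clause is critical, both in the new model and in its complement.

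For each of these two models, the rule picks only true literals with probability at least $\frac23\lambda^d$. The two events are disjoint, so their union has probability at least $\frac43\lambda^d$. ∎

### 4.2 Bounding the Number of Refinements

**Theorem 3 (Upper Bounds).** *Let the function-free set $F$ have $N$ ground instances. All candidates at depth $d$ that are not proofs are excluded by*

1. *some list of $\lceil 2^d(d\ln N+1)\rceil$ interpretation refinements;*
2. *some list of $\lceil 2(\pi/2)^d(d\ln N+1)\rceil$ choice refinements, if all clauses have at most two literals.*

*Each listed refinement has a SAT encoding of size polynomial in $|F|$ and $d$.*

*Proof.* There are at most $N^d$ sets of $d$ ground instances. Suppose a random refinement that ignores copy numbers excludes each satisfiable candidate with probability at least $q$. Then $\lceil(d\ln N+1)/q\rceil$ independent samples exclude them all with positive probability, by a union bound.

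For the first claim, fix an open path of the candidate. It has at most $d$ atoms, so $d$-wise independent truth values satisfy it with probability at least $2^{-d}$.

For the second, the priority rule depends only on the signs of the numbers $\omega(p)-1/2$ and the order of their magnitudes. Let $Q$ be the least power of two with $Q\ge4d^2$. Give each atom a uniform sign and a uniform magnitude in $\{1,\dots,Q\}$, with $2d$-wise independence between atoms. Break ties by position. The candidate has at most $2d$ atoms, whose magnitudes are distinct with probability at least $1/2$. Conditioned on this, signs and order are distributed as in Lemma 3. Hence we may take $q=\lambda^d/2$.

Ground atoms can be written as bit strings of polynomial length. Evaluating a random polynomial of degree less than $2d$ over a sufficiently large field of characteristic two gives the required independence. Each refinement is then a polynomial-size circuit in the selectors and the bits of $\sigma$. ∎

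If we answer each failed proposal from such a list, no member is used twice. The length of the list therefore bounds the number of refinements for every solver. Note that $\ln N$ is polynomial in $|F|$.

## 5 Defeating Local Refinement

We now show that neither base can be lowered. We also consider rules with more information. A *rule of radius $r$* picks a literal in a copy as a function of that copy and all copies reachable from it by at most $r$ connections, together with their instances. Choice rules have radius $0$. We place no bound on the cost of computing a rule.

**Theorem 4 (Lower Bounds).** *Fix $0<\varepsilon<1/2$. For all large $d$ there is a function-free set $F_d$ of two-literal clauses, all of them start clauses, of size polynomial in $d$. It has a proof with $O(d)$ copies, but none with at most $d$. Solving $\mathcal E_M$ for $F_d$ at depth $d$ takes at least*

1. *$(2-\varepsilon)^d$ refinements, using paths and interpretations;*
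2. *$(\pi/2-\varepsilon)^d$ refinements, using arbitrary choice rules;*
3. *$2^{\Omega(d/(r+1))}$ refinements, using arbitrary rules of radius $r=o(d)$.*

Iterative deepening must complete this call before it finds a proof. Our candidates use each input clause at most once, so another order on copies would not help. Their most general unifiers are already ground, so the treatment of unbound variables is also immaterial.

### 5.1 Constructing the Input

Choose $n$ with $d=\lfloor n/(12\ln n)\rfloor$, and put $\eta=2/\sqrt n$ and $V=\mathbb F_2^n\times\mathbb F_2$.

**Lemma 4 (Generators).** *For large $n$ there are $\gamma_i=(g_i,\beta_i)\in V$ and $Z_i\subseteq\{1,\dots,n\}$, for $1\le i\le n^2$, such that:*

- **(G1)** *$|n^{-2}\sum_i\chi(\gamma_i)|\le\eta$ for every nontrivial character $\chi$ of $V$;*
- **(G2)** *if $1\le|Y|\le d$, then $\sum_{i\in Y}g_i$ is nonzero on $\bigcup_{i\in Y}Z_i$;*
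- **(G3)** *$\sum_i2^{|Z_i|}\le n^{15}$.*

*Proof.* Choose each $\gamma_i$ uniformly, and put each coordinate into each $Z_i$ with probability $q=12\ln n/n$, all independently. By Hoeffding's inequality, (G1) fails with probability at most $2^{n+1}\cdot2e^{-2n}$.

If $|Y|=s\le d$, then $qs\le1$, and $Y$ violates (G2) with probability

$$\left(\frac{1+(1-q)^s}{2}\right)^n\le\left(1-\frac{qs}4\right)^n\le n^{-3s}.$$

There are at most $n^{2s}$ such sets, so (G2) fails with probability $o(1)$. Finally, the sum in (G3) has expectation $n^2(1+q)^n\le n^{14}$, and Markov's inequality applies. ∎

Fix a small $\delta>0$, depending only on $\varepsilon$, and let $t=\lceil\delta d\rceil$. Partition $\{1,\dots,n\}$ into $t$ nearly equal parts and add the $i$th part to $Z_i$. This preserves (G1) and (G2), and the sum in (G3) remains $n^{O(1/\delta)}$.

We use constants $a,b$ and one predicate whose $2n$ arguments are grouped into $n$ *pairs*. An element $(g,\beta)\in V$ acts on a literal by swapping the entries of pair $j$ whenever $g$ has a $1$ in coordinate $j$, and changing the polarity if $\beta=1$. The set $F_d$ contains

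$$\bar L\ \vee\ \gamma_iL \tag{6}$$

for every $i$ and every literal $L$ that has $(a,b)$ or $(b,a)$ in each pair $j\in Z_i$, and distinct variables elsewhere. We keep one representative up to variable renaming and order of literals. The size of $F_d$ is polynomial in $d$.

Call a ground literal *proper* if every pair is $(a,b)$ or $(b,a)$. We identify the proper literals with $V$, so that $\gamma p=p+\gamma$ and $\bar p=p+(0,1)$. An *arc* is a pair $(p,q)$ with $q=p+\gamma_i$. Its clause $\bar p\vee q$ is an instance of (6).

Equip functions on $V$ with the inner product of the uniform distribution. Let $T$ be the transition operator of the random walk along arcs, and let $J$ be the projection onto constant functions. Characters diagonalise $T$, so (G1) gives

$$\|T-J\|\le\eta. \tag{7}$$

**Lemma 5 (Proof Size).** *$F_d$ has a proof with $O(d)$ copies, but none with at most $d$.*

*Proof.* A walk of length $j$ leads from one given literal to another with probability at least $1/|V|-\eta^j$. This is positive for some $j=O(n/\log n)=O(d)$. The clauses of walks from $p$ to $\bar p$ and from $\bar p$ to $p$ are together unsatisfiable.

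Now take at most $d$ ground instances, proper or not. To show that they are satisfiable, we may assume that they are connected through shared atoms. Let $Y$ contain the indices $i$ of the clauses (6) they come from, and put $Z=\bigcup_{i\in Y}Z_i$.

Swapping preserves whether the entries of a pair differ. By connectedness, every atom that occurs has $(a,b)$ or $(b,a)$ in every pair $j\in Z$, and so determines a vector $x\in\mathbb F_2^Z$. By (G2), applied to the subsets of $Y$, the vectors $g_i|_Z$ for $i\in Y$ are linearly independent. Choose a linear form $f$ with $f(g_i|_Z)=\beta_i$ for these $i$, and make an atom true exactly when $f(x)=0$. In each of our instances, $L$ and $\gamma_iL$ receive the same truth value. ∎

### 5.2 Sampling Candidates

Choose $p_0\in V$ uniformly and walk $d-2$ steps, setting $p_j=p_{j-1}+\gamma_{i_j}$. The first $t$ steps use $i_j=j$. The remaining $\ell=d-2-t$ steps use independent uniform indices. Form the matrix

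$$\{\bar p_{j-1}\vee p_j:1\le j\le d-2\}\ \cup\ \{\bar p_1\vee p_0,\ \ \bar p_{d-2}\vee p_{d-3}\}. \tag{8}$$

**Lemma 6 (Random Candidate).** *With probability at least $1/2$, all indices $i_j$ are distinct. In that case (8) is a candidate that uses each input clause at most once and has a ground most general unifier.*

*Proof.* An index repeats with probability at most $d^2/n^2\le1/2$. Assume none does. By (G2), any $d$ of the $g_i$ are linearly independent, so the atoms of $p_0,\dots,p_{d-2}$ are distinct. Thus (8) consists of $d$ distinct, non-tautological two-literal clauses. The last two make it fully connected.

The clause of an arc $(p,q)$ is an instance of exactly one input clause. Indeed, its atoms determine $g_i$ and hence $i$. Matching $L$ in (6) to $p$ or to $\bar q$ then gives the same input clause, since replacing $L$ by $\overline{\gamma_iL}$ leaves (6) unchanged.

The reverse arc $(q,p)$ belongs to a different input clause. If $L$ matches $p$, then $\bar L$ cannot match $p$, because of polarity. Nor can it match $\bar q$, because $g_i$ is nonzero on $Z_i$. So all copies in (8) are first copies, and (R1)–(R3) hold.

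Finally, clauses and connections pass the entries of each pair along the whole chain. Every pair is fixed to constants by one of the first $t$ clauses. ∎

It follows that if each refinement excludes the sample with probability at most $\theta$, then at least $1/(2\theta)$ refinements are needed. Here samples with a repeated index count as not excluded.

### 5.3 Bounding Choice Rules

The arcs $(p,q)$ and $(\bar q,\bar p)$ are distinct but have the same clause. We call them *twins*. For a set $D$ of arcs, let $T_D$ be $T$ with all entries outside $D$ set to zero.

**Lemma 7 (Twin Bound).** *If $D$ contains no pair of twins, then $\nu(T_D)\le\lambda+2\eta$.*

*Proof.* Let $h\ge0$ with $\|h\|=1$, and define

$$\Psi(p,q)=\tfrac12\max\{h(p)h(q),\ h(\bar p)h(\bar q)\}.$$

Pairing each arc with its twin shows that $\langle h,T_Dh\rangle$ is at most the average of $\Psi$ over arcs. We first compare this with the average over all pairs in $V\times V$, and then bound the latter by $\lambda$.

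*From arcs to all pairs.* Write $(h(p),h(\bar p))=\rho_p(\cos\alpha_p,\sin\alpha_p)$ with $\rho_p\ge0$ and $0\le\alpha_p\le\pi/2$, taking $\alpha_p=\pi/4$ if $\rho_p=0$. Then $\|\rho\|^2=2$, $\alpha_{\bar p}=\pi/2-\alpha_p$, and

$$\Psi(p,q)=\tfrac14\rho_p\rho_q\bigl(\cos(\alpha_p-\alpha_q)+|\cos(\alpha_p+\alpha_q)|\bigr).$$

Expand the last term by the Fourier series

$$|\cos x|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}\cos 2jx,$$

whose coefficients have absolute sum $4/\pi$. Each expression $\rho_p\rho_q\cos(j\alpha_p\pm j\alpha_q)$ is the dot product of an $\mathbb R^2$-valued function of $p$ and one of $q$, both of norm $\|\rho\|$. By (7), its averages over arcs and over all pairs differ by at most $2\eta$. The two averages of $\Psi$ therefore differ by at most $\frac14(1+4/\pi)\cdot2\eta\le2\eta$.

*The average over all pairs.* List $V$ so that $\alpha$ is non-increasing and dual literals occupy mirror positions. Regard $h$ and $\alpha$ as step functions on $[0,1]$, where duality becomes $x\mapsto1-x$. If $x+y>1$, then $\alpha_y\le\alpha_{1-x}=\pi/2-\alpha_x$, so the first term of the maximum in $\Psi$ is at least the second. If $x+y<1$, the reverse holds. Both regions contribute equally, and the average is

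$$\iint_{x+y>1}h(x)h(y)\ \le\ \iint_{x+y>1}\frac12\left(h(x)^2\frac{\varphi(y)}{\varphi(x)}+h(y)^2\frac{\varphi(x)}{\varphi(y)}\right)=\lambda,$$

by (3). ∎

*Proof of Theorem 4.* Lemma 5 gives the claims about proofs. For the lower bounds we use only the $\ell$ random steps of the sample. They begin at the uniformly distributed literal $p_t$.

*Paths and interpretations.* A path refinement fixes the selected clauses, and hence a set of at most $d$ indices. It excludes the sample with probability at most $(d/n^2)^\ell$.

An interpretation excludes the sample only if $p_t,\dots,p_{t+\ell}$ are false up to some point and true from there on. There are $\ell+2$ such patterns. Exactly half of $V$ is true. If $\Pi$ restricts a function to the true literals, or to the false ones, then $\|\Pi T\Pi\|\le\frac12+\eta$ by (7). Each pattern changes truth value at most once. For both kinds of refinement we may thus take

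$$\theta=(\ell+2)(\tfrac12+\eta)^{\ell-1}.$$

*Choice rules.* Call an arc $(p,q)$ *forward* if the rule picks $q$ from $\bar p\vee q$, taken as a first copy, and *backward* otherwise. Of two twins, one is forward and the other backward. Lemma 7 therefore applies both to the set $D$ of forward arcs and to the set $D'$ of backward arcs.

A forward step followed by a backward step picks a dual pair. So the sample is excluded only if its random steps consist of backward steps followed by forward steps. By (4), this has probability

$$\sum_{j=0}^{\ell}\langle\mathbf 1,T_{D'}^{\,j}T_D^{\,\ell-j}\mathbf 1\rangle\ \le\ 4(\ell+1)(\lambda+2\eta)^\ell .$$

Since $\eta\to0$ and $\ell\ge(1-\delta)d-3$, the first two claims follow for sufficiently small $\delta$.

*Rules of radius $r$.* Among the random steps take $s=\lfloor\ell/(2r+3)\rfloor$ consecutive blocks of $2r+3$ steps. In a candidate, the choice at the middle step of a block depends only on its inner $2r+1$ steps.

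Let $W$ be the part of $T^{2r+1}$ contributed by walks with distinct indices on which the rule makes the middle step forward. Reversing a walk and dualising its literals preserves its probability, its copies and its middle copy, but exchanges forward and backward. Hence $\langle\mathbf1,W\mathbf1\rangle\le\frac12$. Also $\|W\|\le1$, as $0\le W\le T^{2r+1}$ entrywise. By (7),

$$\|TWT\|\le\tfrac12+2\eta+\eta^2\le\tfrac12+3\eta .$$

The same holds for backward middle steps. In an excluded sample, backward middle steps precede forward ones. We may thus take $\theta=(s+1)(\frac12+3\eta)^s$, which proves the third claim. ∎

**Corollary 1 (Optimal Bases).** *Consider the least $B$ such that $B^d\cdot\mathrm{poly}(|F|,d)$ refinements always suffice for function-free $F$ at depth $d$. For interpretation refinements, $B=2$. For choice refinements on clauses with at most two literals, $B=\pi/2$.*

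## 6 Related Work

The encodings we analyse were introduced in [6] and implemented in the prover UPCoP [7]. These works place solving at a fixed depth in $\Sigma_2^P$. We know of no earlier lower bounds on their number of refinements. Our worst cases do not contradict the behaviour observed in [7].

Section 3 counts assignments that cannot share a lemma. Hadarean, Horn and King [10] formulate this principle for DPLL($\mathcal T$) over a fixed set of atoms. Loop formulas in answer set programming are a related source of exponential growth [13]. Theorem 4 requires a different argument, since a single refinement may use an arbitrary function of each instance and exclude many candidates at once.

Choosing literals according to a model is familiar from instance-based methods [9]. Generalising counterexamples to strategies has been explored for quantified Boolean formulas [11], where strategy extraction also yields lower bounds through circuit complexity [3]. Our rules are restricted only in what they see, which allows us to identify the base exactly.

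Several ingredients come from elsewhere. The first part of Theorem 3 is the probabilistic construction of universal sets [12]. The integral operator in (3) is known from the enumeration of alternating permutations [8]. The tree case of Lemma 2 adapts the entropy argument of Csikvári and Lin [5]. Section 5 uses the expansion of random Cayley graphs [2], and its bound for interpretations is the usual confinement estimate for expander walks [1]. Trevisan [15] studies propositional formulas whose small subsets are satisfiable, asking what fraction of the clauses one assignment can satisfy.

## 7 Conclusion

Open-path refinement can take $\Theta(k^d)$ steps, and doubly exponentially many when deciding Bernays-Schönfinkel. On function-free input, interpretations give base $2$, and priorities give base $\pi/2$ for two-literal clauses. No rule that inspects one copy at a time does better.

These bounds concern local refinement and do not cover every SAT encoding. For Horn or two-literal clauses, a polynomial-time satisfiability test of the whole matrix could be encoded eagerly. For choice rules on longer clauses, we have shown only that the best base lies between $\pi/2$ and $2$. Its exact value remains open.
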